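# How to collect moving balls: a short proof of the complexity classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asahiro, Horiyama, Makino, Ono, Sakuma and Yamashita classified the complexity of collecting $n$ balls, moving at constant velocities in the plane, by $k$ robots of equal maximum speed that start at the origin and run on lines through it. We give a shorter proof of their whole classification, with the same time bounds in the same real-arithmetic model. On one track-line the instance becomes a permutation, and one greedy scan and one assignment problem handle all cases. All the hardness results, for given and for freely chosen track-lines, come from one construction with rational data, in which the least number of missed balls equals the least number of falsified clauses of a formula.

*Keywords:* Moving-target TSP; Ball collecting problem; Patience sorting; Satisfiability

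## 1. Introduction

Consider jobs that must be served at prescribed times and places by machines that need time to travel. If the jobs themselves move, the choice of a place for a job also fixes its time. The moving-target and kinetic versions of the travelling salesman problem [14,12] are of this kind, and ask for a fast tour of all targets. When the machines are slow or confined to tracks, some targets may escape, and one first has to ask how many can be served.

Asahiro et al. [3] studied this question under the name of *ball collecting problems* (BCPs). There are $n$ balls, and ball $b_i$ is at $p_i+tu_i\in\mathbb R^2$ at time $t\ge0$. Each robot starts at the origin $o$ at time $0$ and moves with speed at most $v>0$ on a *track-line* through $o$. It catches a ball by being at the same point at the same time. Robots do not obstruct one another. The tasks are:

(i) to decide whether $k$ robots can catch all the balls, and if so to find a schedule;

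(ii) to find a schedule in which $k$ robots catch as many balls as possible;

(iii) to find a schedule that catches all the balls with as few robots as possible, if there is one.

The robots either share a single line or have one line each, and the lines are either given or chosen as part of the solution. The main result of [3], which comprises its Theorems 1 and 4–11 and Corollary 2, is the following classification.

**Theorem 1** (Asahiro et al. [3]). *The BCPs have the complexities listed in Table 1.*

**Table 1.** The classification.

| Lines | (i), $k=1$ | (i), $k=2$ | (i), $k\ge3$ | (ii), $k=1$ | (ii), $k\ge2$ | (iii) |
|---|---|---|---|---|---|---|
| given, single | $O(n\log n)$ | $O(n\log n)$ | $O(n\log n)$ | $O(n\log n)$ | $O(n^3)$ | $O(n\log n)$ |
| given, multiple | $O(n\log n)$ | $O(n^2)$ | NP-complete | $O(n\log n)$ | NP-hard | NP-hard |
| chosen, single | $O(n^2\log n)$ | $O(n^3\log n)$ | $O(n^3\log n)$ | $O(n^3\log n)$ | $O(n^5)$ | $O(n^3\log n)$ |
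| chosen, multiple | $O(n^2\log n)$ | $O(n^6)$ | NP-complete | $O(n^3\log n)$ | NP-hard | NP-hard |

As in [3], the time bounds charge unit cost for real arithmetic, comparisons, and solving equations of degree at most four. In statements about NP, the input is rational and a given line is specified by a rational direction vector. Balls may be stationary or move along a track-line, and no general position is assumed.

Later work has treated variants on one line. Gkikas and Radzik [11] consider weighted balls, and Hanaka et al. [13] consider robots with limited energy. The only proof of the whole table known to us is that of [3]. Our comparisons refer to that journal version, as we have not seen the preliminary version [2].

We simplify the proof in three places.

*One line.* The $O(n\log n)$ bounds in [3] use a weighted dual Dilworth theorem, an augmented balanced search tree, and a second chart obtained by perturbing the speed. We keep the coordinates $(\alpha,\beta)$ of [3], but pass at once to a permutation. Classical patience sorting [1,8] then gives all these bounds with one array of piles. The $O(n^3)$ bound becomes an assignment problem, a compact form of the matching and flow arguments of Fulkerson [9], Frank [7] and [3].

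*Choosing lines.* We write $\alpha$ and $\beta$ as quotients of affine functions of the direction of the line. This replaces the trigonometric case analysis of [3, Appendix A.2] by a degree count.

*Hardness.* The reduction in [3] treats two robots on given lines. The proofs for $k\ge3$ and for chosen lines are omitted there. We keep its idea that one robot selects a truth assignment while another takes one ball from each clause. Prescribing where and when a ball meets two lines already determines its motion, so further lines need some care. We let the balls move vertically, which makes the meeting time an affine function of the slope of the line. One formula then serves every $k\ge2$ on pairwise distinct lines, and a few stationary balls extend it to chosen lines.

The 2-SAT argument for two robots and the sweep for one robot are those of [3], and we include them for completeness. No lemma of [3] is assumed. Apart from sorting and exact computation with algebraic numbers of bounded degree [5], we use three textbook facts:

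- A minimum-cost bijection for an $r\times r$ cost matrix can be found in $O(r^3)$ time [15].
- 2-SAT can be solved in linear time [4].
- 3-SAT is NP-complete, and MAX 2-SAT is NP-hard [10].

Section 2 treats one given line, Section 3 several given lines, and Section 4 chosen lines. Section 5 concludes.

## 2. BCPs on one given track-line

Fix a line $\ell$ through $o$, with unit direction vector $e$. A set of balls is *collectable on $\ell$* if one robot on $\ell$ can catch all its members. A ball is *reachable* if it is collectable by itself, and two reachable balls *conflict* if they are not collectable together. All three problems ask us to cover balls by collectable sets, one set per robot.

### 2.1. From balls to a permutation

Write $(a,b)\times(c,d)=ad-bc$. If $e\times u_i\ne0$, the equation $p_i+t_iu_i=d_ie$ has the unique solution
$$
t_i=\frac{p_i\times e}{e\times u_i},\qquad d_i=\frac{p_i\times u_i}{e\times u_i}.
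$$
We give such a *crossing* ball the point $(\alpha_i,\beta_i)=(vt_i-d_i,\ vt_i+d_i)$, that is,
$$
\alpha_i=\frac{v\,(p_i\times e)-p_i\times u_i}{e\times u_i},\qquad
\beta_i=\frac{v\,(p_i\times e)+p_i\times u_i}{e\times u_i}. \tag{1}
$$
A robot can go from the crossing of $b_i$ to that of $b_j$ exactly when $|d_j-d_i|\le v(t_j-t_i)$. This says that $\alpha_i\le\alpha_j$ and $\beta_i\le\beta_j$. In the same way, $b_i$ is reachable exactly when $\alpha_i,\beta_i\ge0$.

Suppose next that $e\times u_i=0$. If $p_i\times e\ne0$, the ball never meets $\ell$. Otherwise it stays on $\ell$, and there are three cases.

- If $|u_i|<v$, a robot can fetch it after finishing its other work.
- If $|u_i|\ge v$ and it starts at $o$ or moves towards $o$, then it meets every robot that eventually stops, by the intermediate value theorem.
- Otherwise its distance from $o$ always exceeds $vt$, and it is unreachable.

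Thus the reachable non-crossing balls can all be added to any collectable set. We give each of them the point $(0,0)$.

**Lemma 1.** (a) *A set is collectable on $\ell$ if and only if its members are reachable and no two of them conflict.*

(b) *In $O(n\log n)$ time, the reachable balls can be listed and given distinct labels so that the collectable sets are exactly the increasing subsequences of the list.*

**Proof.** By the preceding discussion, a set of reachable balls is collectable exactly when its points $(\alpha_i,\beta_i)$ are pairwise comparable in the componentwise order. This gives (a).

For (b), list the reachable balls in lexicographic order of $(\alpha_i,\beta_i,i)$, and label them by their ranks in lexicographic order of $(\beta_i,\alpha_i,i)$. The two orders agree on a pair exactly when its two points are comparable, equal points included. □

An increasing subsequence also gives a schedule: visit its crossing balls in the listed order, fetch its remaining slow balls, and stop.

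### 2.2. Collecting by a greedy scan

The following lemma is patience sorting [1,8].

**Lemma 2.** *Given a sequence of at most $n$ distinct numbers, we can find in $O(n\log n)$ time a partition into the fewest increasing subsequences, and a longest decreasing subsequence.*

**Proof.** Keep a row of piles and scan the sequence. Put each entry $x$ on the first pile whose top is smaller than $x$, or start a new last pile if there is none. Unless $x$ goes on the first pile, let it point to the current top of the preceding pile. That entry is earlier and larger than $x$.

The tops always decrease along the row, so binary search finds the pile for $x$. Each pile is an increasing subsequence. Following the pointers from the last pile gives, in reverse, a decreasing subsequence with one entry in every pile. An increasing and a decreasing subsequence share at most one entry, so both the partition and this subsequence are optimal. □

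**Theorem 2.** *On one given line, problem (i) for every $k$, problem (ii) for $k=1$, and problem (iii) can be solved in $O(n\log n)$ time.*

**Proof.** If some ball is unreachable, (i) and (iii) have no solution. Otherwise Lemma 2, applied to the list of Lemma 1, solves (iii) and hence (i). Applied to the negated labels, it gives a longest increasing subsequence, which solves (ii) for $k=1$. □

### 2.3. Collecting the most balls with $k$ robots

**Theorem 3.** *On one given line, problem (ii) can be solved in $O(n^3)$ time for every $k$.*

**Proof.** We may assume $k\le n$. Let $\pi_1,\dots,\pi_q$ be the labels from Lemma 1. Take the indices $1,\dots,q$ and $k$ further symbols, called separators. The cost of sending a symbol $a$ to a symbol $b$ is

- $0$ if either is a separator, or if $a<b$ and $\pi_a<\pi_b$;
- $1$ if $a=b$ is an index;
- $q+1$ otherwise.

Find a bijection $\sigma$ of least cost, in $O(n^3)$ time.

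Given $k$ disjoint increasing subsequences, possibly empty, close each into a cycle with its own separator and fix the remaining indices. The cost of this bijection is the number of omitted indices.

Conversely, $\sigma$ uses no pair of cost $q+1$, since the identity costs $q$. A cycle of $\sigma$ without a separator is a fixed point, because indices cannot increase all the way round a cycle. Cutting the other cycles at their separators leaves at most $k$ increasing subsequences. They omit exactly the fixed indices, whose number is the cost of $\sigma$. They are therefore optimal. □

## 3. BCPs on several given track-lines

Now robot $h$ has its own given line $\ell_h$. The case $k=1$ is covered by Theorem 2.

**Theorem 4.** *For two robots on given lines, problem (i) can be solved in $O(n^2)$ time.*

**Proof.** Let the Boolean variable $y_i$ be true if $b_i$ is assigned to robot 1 and false if it is assigned to robot 2. Take the clause $\bar y_i$ when $b_i$ is unreachable on $\ell_1$, and $\bar y_i\vee\bar y_j$ when $b_i,b_j$ conflict on $\ell_1$. Take $y_i$ and $y_i\vee y_j$ in the same way for $\ell_2$. By Lemma 1(a), the solutions of this 2-SAT instance of size $O(n^2)$ are exactly the feasible divisions of the balls. □

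We turn to hardness. Fix $k\ge2$. Let $\phi$ be a formula with $N$ variables and clauses $C_1,\dots,C_m$, each consisting of exactly $k$ distinct literals. Write the literals as the integers $\pm1,\dots,\pm N$, so that $-z$ is the negation of $z$. Let $\mu(\phi)$ be the least number of clauses falsified by a truth assignment.

Computing $\mu(\phi)$ is NP-hard for $k=2$, and deciding whether $\mu(\phi)=0$ is NP-hard for each $k\ge3$. Indeed, in a MAX 2-SAT or 3-SAT instance, a clause $C$ that is too short can be replaced by $C\vee w$ and $C\vee\bar w$, with a new variable $w$. This does not change $\mu$.

Set $v=6N$, and let $\ell_h$ be the line $y=c_hx$, where
$$
c_1=0,\qquad c_h=1-\frac1{hv(N+m)}\quad(2\le h\le k).
$$
These lines are pairwise distinct. For each clause $C_j$ and each literal $z\in C_j$, create a ball $b_{jz}$ whose position at time $t$ is
$$
\left(z,\ \ z\,\frac{t-|z|}{N+j-|z|}\right).
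$$
The denominator is positive, and all data are rational numbers of polynomial length. The ball moves vertically and meets the line $y=cx$ only at the point $(z,cz)$, at time
$$
|z|+c\,(N+j-|z|)\;=\;N+j-(1-c)(N+j-|z|). \tag{2}
$$

**Lemma 3.** *Every ball is reachable on every $\ell_h$. Two balls conflict on $\ell_1$ exactly when their literals are complementary. They conflict on $\ell_h$, $h\ge2$, exactly when they belong to the same clause.*

**Proof.** All meeting points lie in the square $[-N,N]^2$, whose diameter is less than $v/2$. So half a unit of time suffices for any move between such points or from $o$. All meeting times are at least $1$, so every ball is reachable.

The ball $b_{jz}$ meets $\ell_1$ at $(z,0)$ at time $|z|$. Balls with equal literals arrive together. Balls with complementary literals arrive simultaneously at different points. All other pairs arrive at least one time unit apart.

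For $h\ge2$, (2) shows that $b_{jz}$ meets $\ell_h$ in the time interval $(N+j-1/v,\ N+j)$. Two balls of one clause thus arrive less than $1/v$ apart in time and at least $1$ apart in space, so they conflict. Balls of different clauses arrive more than $1-1/v>1/2$ apart in time, so they do not. □

**Lemma 4.** *The least number of balls missed by $k$ robots on $\ell_1,\dots,\ell_k$ is $\mu(\phi)$.*

**Proof.** We use Lemmas 1(a) and 3. Given a truth assignment, let robot 1 catch all balls whose literals are true. Each of the other $k-1$ robots may take one ball from every clause. They can therefore take all remaining balls of each satisfied clause, and all but one ball of each falsified clause.

Conversely, the literals of the balls caught by robot 1 contain no complementary pair, so some assignment makes them all true. In a clause falsified by this assignment, robot 1 catches no ball and the other robots catch at most $k-1$. Each falsified clause thus accounts for a missed ball. □

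**Theorem 5.** *With one given line per robot, problem (i) is NP-complete for each fixed $k\ge3$, problem (ii) is NP-hard for each fixed $k\ge2$, and problem (iii) is NP-hard. This holds even for pairwise distinct lines.*

**Proof.** Lemma 4 gives the hardness of (i) and (ii). A solution of (iii) tells us whether the three robots of the case $k=3$ suffice.

A certificate for (i) is a division of the balls among the robots, checked by Lemma 1(a). Crossing times and points are rational, so the speed conditions can be checked exactly by comparing squared distances. □

## 4. BCPs with freely chosen track-lines

### 4.1. Candidate track-lines

Every line through $o$ is a line $\ell(s)$ with direction
$$
e(s)=\left(\frac{1-s^2}{1+s^2},\ \frac{2s}{1+s^2}\right),\qquad -1\le s\le1 .
$$
Cutting $[-1,1]$ at its endpoints and at finitely many other points divides it into *cells*, namely the cut points and the open intervals between them.

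**Lemma 5.** *For any $i,j$, possibly equal, we can compute in constant time $O(1)$ cut points such that, within each cell, the collectability of $\{b_i,b_j\}$ on $\ell(s)$ does not depend on $s$.*

**Proof.** Write (1) as $\alpha_i=A_i/D_i$ and $\beta_i=B_i/D_i$. Here $A_i$, $B_i$ and $D_i=e\times u_i$ are affine functions of $e$. By Section 2.1, the collectability of $\{b_i,b_j\}$ depends on $e$ only through the signs ($-$, $0$ or $+$) of
$$
A_r,\ B_r,\ D_r,\ p_r\times e\quad(r=i,j),\qquad A_iD_j-A_jD_i,\qquad B_iD_j-B_jD_i .
$$
This includes the non-crossing balls. Each expression has degree at most two in the coordinates of $e$. Multiplied by $(1+s^2)^2$, it becomes a polynomial in $s$ of degree at most four. Cut at the roots in $[-1,1]$ of those polynomials that are not identically zero. □

**Theorem 6.** *If the robots share one chosen line, problem (i) for every $k$, problem (ii) for $k=1$, and problem (iii) can be solved in $O(n^3\log n)$ time, and problem (ii) for every $k$ in $O(n^5)$ time. If two robots may each choose a line, problem (i) can be solved in $O(n^6)$ time.*

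**Proof.** Sort the $O(n^2)$ cut points given by Lemma 5 for all $i,j$, and take one value of $s$ from each resulting cell. By Lemma 1(a), every line has the same collectable sets as one of these $O(n^2)$ candidates. Apply Theorem 2 or 3 to each candidate, or Theorem 4 to each of the $O(n^4)$ pairs of candidates, with repetition allowed. □

### 4.2. One robot collecting every ball

**Theorem 7.** *For one robot on a chosen line, problem (i) can be solved in $O(n^2\log n)$ time.*

**Proof.** For every $i,j$, test one point in each cell of Lemma 5, and mark the cells on which $\{b_i,b_j\}$ is not collectable. This gives $O(n^2)$ marked intervals, some of them single points. By Lemma 1(a), all balls are collectable on $\ell(s)$ exactly when $s$ lies in none of them.

Sort the endpoints and sweep through them and the gaps between them, counting the marked intervals that cover the current position. If the count is zero somewhere, Theorem 2 gives a schedule on the corresponding line. Otherwise there is none. □

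### 4.3. The NP-hard cases

**Theorem 8.** *If each robot may choose its own line, problem (i) is NP-complete for each fixed $k\ge3$, problem (ii) is NP-hard for each fixed $k\ge2$, and problem (iii) is NP-hard.*

**Proof.** To the construction of Section 3, add stationary balls at the points $(a,c_ha)$ for $1\le a\le m$ and $1\le h\le k$.

If the robots choose the $k$ distinct lines $\ell_1,\dots,\ell_k$, they can fetch the new balls at the end, and the least number of missed balls is still $\mu(\phi)$. Any other choice omits some $\ell_h$ and misses the $m\ge\mu(\phi)$ stationary balls on it. Hence the optimum over all choices is again $\mu(\phi)$. This proves the hardness of (i) and (ii), and taking $k=3$ proves that of (iii).

A certificate for (i) is again a division of the balls among the robots. Each part is checked by the algorithm of Theorem 7. Every comparison in that algorithm involves algebraic numbers of bounded degree, determined by a bounded number of input values. It can therefore be made exactly in polynomial time [5]. □

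Theorems 2–8 cover every entry of Table 1, and Theorem 1 is proved.

## 5. Conclusion and discussion

The classification rests on two elementary facts. On any one line, collectability is a condition on pairs that is encoded by a permutation. On several lines, one robot can be made to select consistent literals while each of the others selects one literal per clause.

We have not tried to lower the time bounds. For instance, the algorithm of Felsner and Wernisch [6] for a largest union of $k$ chains of planar points applies directly to the permutation of Lemma 1, and solves problem (ii) on one given line in $O(kn\log n)$ time. Theorem 1 does not need it.
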